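\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\PW}{\mathrm{PW}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sinc}{sinc}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

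\title{Two frequency bins determine bandlimited signals\\ with uniform local H\"older stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that Gabor transform magnitudes, sampled at twice the Nyquist rate in two frequency bins, control a bandlimited signal (locally and up to a phase factor) through a H\"older estimate whose constants do not depend on the signal. The estimate extends to a large class of windows with analytic Fourier transform and, with $2r$ Gabor bins, to mixtures of $r$ signals. It cannot be improved to a Lipschitz estimate, and it fails for a generic Schwartz window.
\end{abstract}

\section{Introduction}

We study how accurately a signal $f$ of bandwidth $B>0$ is determined by noisy samples of the magnitude of its \emph{short-time Fourier transform}
\begin{equation*}
 \calV_\psi f(x,\omega) := \int_\bbR f(t)\overline{\psi(t-x)}\rme^{-2\pi\rmi t\omega}\dd t, \qquad (x,\omega)\in\bbR^2,
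\end{equation*}
with window $\psi\in L^2(\bbR)$. The Gaussian window $\phi(t)=\sqrt[4]{2}\,\rme^{-\pi t^2}$ gives the \emph{Gabor transform} $\calG:=\calV_\phi$. The samples are taken on $\tfrac1{4B}\bbZ\times\Omega$, where $\Omega\subset\bbR$ is a finite set of \emph{frequency bins}.

For exact Gabor data, the number of bins needed is known. One bin determines real-valued bandlimited signals \cite{AW21}. Complex-valued signals were first recovered from infinitely many bins \cite{GL23}, and Wellershoff \cite{W23} then showed that any two bins are enough. His proof compares the zeroes of two Bargmann transforms. It therefore needs exact data and a Gaussian window. Other windows are treated in \cite{GLS} with infinitely many bins, and the survey \cite[Section~8.3]{Phasebook} asks what becomes of the Gabor results for them.

Much less is known about noisy data. Phase retrieval with frames is never uniformly stable in infinite dimensions \cite{CCD,AG}; in our setting, two well separated parts of a signal can be given different phases at almost no cost. One can thus only hope to recover the phase locally. Estimates of this kind, and global estimates whose constants depend on the signal, are proved in \cite{ADGY,GR,Bertolini}. They use the spectrogram on a two-dimensional region. The estimates for Gaussian shift-invariant spaces in \cite{GL24} use infinitely many lines, and those for polynomials in \cite{BH} depend on the degree. We know of no stability estimate for bandlimited signals that uses finitely many bins.

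In this paper, we show that the two bins needed for uniqueness already give stability. Let $\omega_0\neq\omega_1$ and let $\delta$ be the $\ell^2$-distance between $\abs{\calG f}^2$ and $\abs{\calG g}^2$ on $\tfrac1{4B}\bbZ\times\{\omega_0,\omega_1\}$. Our main result (Theorem~\ref{thm:main}) provides $C,\theta>0$ such that
\begin{equation}\label{eq:intro}
 \abs{f(x)\overline{f(y)}-g(x)\overline{g(y)}}\le C\rme^{\abs{x-y}}\delta^\theta,\qquad x,y\in\bbR,
\end{equation}
for \emph{all} square-integrable $f,g$ of bandwidth $B$ that are bounded by one. Nothing is assumed about their duration, zeroes or connectivity. Hence, $f$ and $g$ agree up to a phase factor and a power of $\delta$ on every interval of length $c\log(1/\delta)$, and their spectrograms agree up to $C\delta^\theta$ in the whole time-frequency plane (Corollary~\ref{cor:signals}). Long stretches on which the signal is small are the only obstruction to global recovery.

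The proof does not use the Bargmann transform, and \eqref{eq:intro} holds for every window such that $\calF\psi$ is analytic and $(\log\abs{\calF\psi})''<0$ on the relevant interval. It also covers incoherent mixtures of $r$ signals, which occur in ptychography \cite{TM}. For these, any $2r$ Gabor bins give stability, while $2r-1$ bins do not even give uniqueness. Moreover, every exponentially decaying window gives stability with finitely many bins (Theorem~\ref{thm:mixed}).

In Section~\ref{sec:sharp}, we show that \eqref{eq:intro} is false with $\theta=1$ or with a subexponential factor in place of $\rme^{\abs{x-y}}$, and that it fails for every $\theta>0$ for a generic Schwartz window. We point out that our argument is indirect and yields no numerical value for $\theta$.

\begin{remark}
Our guide is a finite-dimensional argument from \cite{CMW,HMW}. The outermost non-zero diagonal of a matrix of rank $k$ has at most $k$ non-zero entries, so $k$ suitable linear tests on each diagonal detect the matrix. A frequency bin supplies one test on each diagonal of $\calF f(\xi)\overline{\calF f(\xi')}-\calF g(\xi)\overline{\calF g(\xi')}$. In the continuum, there are no outermost entries to test, and already the case $k=1$ is a form of Titchmarsh's convolution theorem. As in the treatment of that theorem in \cite[Chapter~16]{Hor2}, we use limits of subharmonic functions instead.
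\end{remark}

\subsection*{Notation}

We write $\calF f(\xi)=\int_\bbR f(t)\rme^{-2\pi\rmi t\xi}\dd t$, $\operatorname{T}_xf(t)=f(t-x)$, $\operatorname{M}_\omega f(t)=\rme^{2\pi\rmi t\omega}f(t)$, $D=(2\pi\rmi)^{-1}\partial$ and $\sinc z=\sin(\pi z)/(\pi z)$. The open upper half-plane is $\bbC_+$, and $W(f_1,\dots,f_k)=\det(f_j^{(i-1)})$ is the Wronskian. The norm $\norm{\cdot}_\infty$ is always taken over real arguments. Constants $C,c>0$ may change from line to line.

\subsection*{Definitions and basic notions}

We fix $B>0$ and put $\sigma:=2\pi B$. The \emph{Paley--Wiener space} $\PW_B^p$ consists of the $f\in L^p(\bbR)$ with $\supp\calF f\subset[-B,B]$. We have $\PW_B^2\subset\PW_B^\infty$, and we identify $f\in\PW_B^\infty$ with its entire extension, which satisfies
\begin{equation}\label{eq:growth}
 \abs{f(z)}\le\norm{f}_\infty\rme^{\sigma\abs{\Im z}},\qquad z\in\bbC.
\end{equation}

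A \emph{filter} is a complex-valued function $m$ that is real-analytic near $[-B,B]$. It acts by $m(D)f:=\calF^{-1}(m\calF f)$, and $\tilde m(\xi):=\overline{m(-\xi)}$ is again a filter. A \emph{kernel of rank at most $k$} is a function $H(z,w)=\sum_{j=1}^kf_j(z)g_j(w)$ with $f_j,g_j\in\PW_B^\infty$. We measure it by
\begin{equation*}
 A_mH(z):=\big(m(D_z)\tilde m(D_w)H\big)(z,z)=\sum_{j=1}^k m(D)f_j(z)\,\tilde m(D)g_j(z).
\end{equation*}

A \emph{functional of length at most $k$} has the form $\mu(F)=\sum_a\sum_{j<k_a}c_{a,j}F^{(j)}(a)$, where $a$ runs over finitely many \emph{nodes} and $\sum_ak_a\le k$. We call a finite set $\calM$ of filters \emph{$k$-regular} if, for every $s\in\bbR$, no non-zero functional of length at most $k$ with nodes in $I_s:=[-B,B]\cap[s-B,s+B]$ annihilates all of the functions $m\overline{\operatorname{T}_sm}$, $m\in\calM$.

To relate this to phase retrieval, let $f,g\in(\PW_B^2)^r$. We write $\abs{\calV_\psi f}^2:=\sum_{i=1}^r\abs{\calV_\psi f_i}^2$ and
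\begin{equation*}
 H_{f,g}(x,y):=\sum_{i=1}^r\big(f_i(x)\overline{f_i(y)}-g_i(x)\overline{g_i(y)}\big),\qquad
 \delta:=\big\|\abs{\calV_\psi f}^2-\abs{\calV_\psi g}^2\big\|_{\ell^2(\frac1{4B}\bbZ\times\Omega)}.
\end{equation*}
The kernel $H_{f,g}$ has rank at most $2r$, and it vanishes exactly when $g$ is the image of $f$ under a constant unitary matrix. We say that $(\psi,\Omega)$ is \emph{$r$-stable} if there are $C>0$ and $\theta\in(0,1]$ such that
\begin{equation}\label{eq:stable}
 \abs{H_{f,g}(x,y)}\le C\rme^{\abs{x-y}}\delta^\theta\norm{H_{f,g}}_\infty^{1-\theta},\qquad x,y\in\bbR,\quad f,g\in(\PW_B^2)^r.
\end{equation}

With $m_\omega(\xi):=\overline{\calF\psi(\xi-\omega)}$, Plancherel's theorem gives $\abs{\calV_\psi f_i(x,\omega)}=\abs{m_\omega(D)f_i(x)}$. If $m_\omega$ is a filter, the difference of the two spectrograms in the bin $\omega$ is therefore $A_{m_\omega}H_{f,g}\in\PW_{2B}^2$. The sampling theorem shows that
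\begin{equation}\label{eq:sampling}
 \max_{\omega\in\Omega}\norm{A_{m_\omega}H_{f,g}}_\infty^2\le 4B\sum_{\omega\in\Omega}\norm{A_{m_\omega}H_{f,g}}_2^2=\delta^2.
\end{equation}

\section{Preliminaries}

If stability fails, there is a sequence of kernels which have size at least $\rme^{-t}$ near the origin and measurements of size $\rme^{-\tau}$, where $\tau/t\to\infty$. We will rule this out in three steps.

\begin{enumerate}
 \item We write filters as averages of complex translations, and we show that a $k$-regular set of filters detects all kernels that are exponential polynomials of order at most $k$ in each variable.
 \item We show that quantitatively independent functions have a Wronskian of size at least $\rme^{-Ct}$.
 \item We find a point $p\in\bbC_+$ with $t\ll\abs p\ll\tau$ near which the renormalised kernels converge to a non-zero exponential polynomial. Moving to $p$ costs only a factor $\rme^{o(\tau)}$, so the measurements of the limit vanish.
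\end{enumerate}

We begin with item 1. For $\eta>0$, consider the submultiplicative weight $\rho(z):=\rme^{\sigma\abs{\Im z}+\eta\abs z}$.

\begin{lemma}\label{lem:measure}
For every filter $m$, there are $\eta>0$ and a complex measure $\nu_m$ on $\bbC$ such that $\int\rho\dd\abs{\nu_m}<\infty$ and $m(\xi)=\int\rme^{2\pi\rmi\xi u}\dd\nu_m(u)$ near $[-B,B]$. Moreover, $m(D)f(z)=\int f(z+u)\dd\nu_m(u)$ for $f\in\PW_B^\infty$.
\end{lemma}

\begin{proof}
Choose $\varepsilon>0$ such that $m$ is holomorphic near the rectangle $[-B-\varepsilon,B+\varepsilon]+\rmi[-\varepsilon,\varepsilon]$, and let $S_\kappa$ be its side with outer normal $\kappa\in\{\pm1,\pm\rmi\}$. For $\zeta\in S_\kappa$ and $\xi$ in the interior, we have $(\zeta-\xi)^{-1}=2\pi\bar\kappa\int_0^\infty\rme^{-2\pi t\bar\kappa(\zeta-\xi)}\dd t$. Cauchy's formula becomes
\begin{equation*}
 m(\xi)=\sum_\kappa\int_0^\infty\rme^{2\pi t\bar\kappa\xi}b_\kappa(t)\dd t,\qquad b_\kappa(t):=-\rmi\bar\kappa\int_{S_\kappa}m(\zeta)\rme^{-2\pi t\bar\kappa\zeta}\dd\zeta.
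\end{equation*}
Let $\nu_m$ have density $b_\kappa(t)$ on the ray $u=-\rmi\bar\kappa t$. This density is $O(\rme^{-2\pi(B+\varepsilon)t})$ on the two imaginary rays and $O(\rme^{-2\pi\varepsilon t})$ on the two real rays, so $\eta=\pi\varepsilon$ works. The integral converges uniformly in a complex neighbourhood of $[-B,B]$. We may thus pair it with the compactly supported distribution $\rme^{2\pi\rmi z\xi}\calF f(\xi)$, which gives the last claim.
\end{proof}

Given a finite set $\calM$ of filters, we fix one $\eta$ that works for all $m$ and $\tilde m$ with $m\in\calM$. Then
\begin{equation}\label{eq:A}
 A_mH(z)=\iint H(z+u,z+v)\dd\nu_m(u)\dd\nu_{\tilde m}(v),
\end{equation}
and we use this formula to define $A_mH$ for all entire $H$ with $\abs{H(z,w)}\le C\rho(z)\rho(w)$.

\begin{lemma}\label{lem:algebra}
Let $\calM$ be $k$-regular and let $P,Q$ be monic polynomials of degree at most $k$ whose zeroes lie in $[-B,B]$. If an entire function $G$ satisfies $P(D_z)G=Q(D_w)G=0$ and $A_mG=0$ for all $m\in\calM$, then $G=0$.
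\end{lemma}

\begin{proof}
The functions $G$ in question form a finite-dimensional space of exponential polynomials. It is invariant under diagonal translations, and hence under $D_z+D_w$. If it is non-trivial, it contains an eigenvector $G$ of this operator, with eigenvalue $s$, say. Then $G(z,w)=\rme^{2\pi\rmi sw}G(z-w,0)$. Since $P(D)G(\cdot,0)=0$, there is a non-zero functional $\mu$ of length at most $k$, acting in the variable $\xi$ and with nodes among the zeroes of $P$, such that
\begin{equation*}
 G(z,w)=\mu\big(\rme^{2\pi\rmi(\xi z+(s-\xi)w)}\big).
\end{equation*}
The equation $Q(D_w)G=0$ gives $Q(s-\xi)\mu=0$, so $Q(s-a)=0$ for all $a\in\supp\mu$. Thus $s$ is real and $\supp\mu\subset I_s$. By Lemma~\ref{lem:measure},
\begin{equation*}
 0=A_mG(0)=\mu\big(m(\xi)\tilde m(s-\xi)\big)=\mu\big(m\overline{\operatorname{T}_sm}\big),\qquad m\in\calM,
\end{equation*}
which contradicts $k$-regularity.
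\end{proof}

For items 2 and 3, we need the three lines theorem and the following classical facts. Subharmonic functions are understood not to be identically $-\infty$.

\begin{itemize}
 \item[(F1)] A sequence of subharmonic functions on a plane domain that is locally uniformly bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\mathrm{loc}}$ to a subharmonic function \cite[Theorem~3.2.12]{HorC}.
 \item[(F2)] If subharmonic functions $u_n$ converge in $L^1_{\mathrm{loc}}$ to a subharmonic function $u$, then $\nabla u_n\to\nabla u$ in $L^{3/2}_{\mathrm{loc}}$, and $\limsup u_n(z_n)\le u(z)$ whenever $z_n\to z$ \cite[Theorem~3.2.13]{HorC}.
 \item[(F3)] If $u$ is subharmonic on $\bbC_+$ and $u(z)\le C\Im z$, then there is $\gamma\in\bbR$ such that $u(Rz)/R\to\gamma\Im z$ in $L^1_{\mathrm{loc}}(\bbC_+)$ as $R\to\infty$ \cite[Theorem~16.1.8]{Hor2}.
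 \item[(F4)] If $F$ is entire and $F(0)=1$, then $\log\abs F\ge-C\log\max_{\abs z\le2\rme R}\abs{F(z)}$ on $\{\abs z\le R\}$, outside a family of discs whose radii add up to at most $R/10$. The constant is absolute \cite[Chapter~I, Theorem~11]{Levin}.
\end{itemize}

For the rest of this section, functions, points and scales depend on an index $n\in\bbN$, which we usually suppress. Limits refer to $n\to\infty$, and constants do not depend on $n$. Given $t=t_n\to\infty$, we call entire functions $f_1,\dots,f_k$ \emph{independent at scale $t$} if, for some $C$,
\begin{equation*}
 \abs{f_j(z)}\le C\rme^{C\abs z}\qquad\text{and}\qquad\sup_{\abs z\le Ct}\Big|\sum_{j=1}^kc_jf_j(z)\Big|\ge\rme^{-Ct}\max_j\abs{c_j},\quad (c_j)\in\bbC^k.
\end{equation*}
This property passes to subfamilies.

\begin{lemma}\label{lem:wronskian}
If $f_1,\dots,f_k$ are independent at scale $t$, then $\sup_{\abs z\le Ct}\abs{W(f_1,\dots,f_k)(z)}\ge\rme^{-Ct}$ for some $C$.
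\end{lemma}

\begin{proof}
We use induction on $k$, the case $k=1$ being trivial. Let $C_0$ be the constant in the definition of independence, and choose $z_0$ with $\abs{z_0}\le C_0t$ and $\abs{f_1(z_0)}\ge\rme^{-C_0t}$. Applying (F4) to $f_1(z_0+\cdot)/f_1(z_0)$ with $R=3C_0t$, we find a circle $\Gamma$ centred at the origin, with radius in $[C_0t,2C_0t]$, on which $\abs{f_1}\ge\rme^{-Ct}$.

Let $f=\sum_{j\ge2}c_jf_j$. Integrating $(f/f_1)'=W(f_1,f)/f_1^2$ along $\Gamma$ gives a number $c_1$ such that
\begin{equation*}
 \max_\Gamma\abs{c_1f_1+f}\le\rme^{Ct}\max_\Gamma\abs{W(f_1,f)}.
\end{equation*}
By the maximum principle, the left-hand side is at least $\rme^{-C_0t}\max_{j\ge2}\abs{c_j}$. Hence, $W(f_1,f_2),\dots,W(f_1,f_k)$ are independent at scale $t$; the growth condition follows from Cauchy's estimates. Their Wronskian equals $f_1^{k-2}W(f_1,\dots,f_k)$. The induction hypothesis and the upper bound for $f_1$ complete the proof.
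\end{proof}

We now come to item 3, which is the core of the paper. Part (a) below is a bound in the whole plane. This is what will allow us to pass to the limit in \eqref{eq:A}.

\begin{proposition}\label{prop:point}
Let $\eta>0$, $t\to\infty$ and $\tau/t\to\infty$. Let $f_1,\dots,f_k$ and $g_1,\dots,g_k$ be two families that are uniformly bounded in $\PW_B^\infty$, each independent at scale $t$. Along a subsequence, there are points $p=o(\tau)$ such that the following holds for both $X=\operatorname{span}(f_j)$ and $X=\operatorname{span}(g_j)$.
\begin{itemize}
 \item[(a)] We have $\abs{f(p+z)}\le C\rho(z)\max_{\abs\zeta\le1}\abs{f(p+\zeta)}$ for all $f\in X$ and $z\in\bbC$.
 \item[(b)] There is a monic polynomial $P$ of degree $k$, with all zeroes in $[-B,B]$, such that $P(D)$ annihilates every locally uniform subsequential limit of functions $f(p+\cdot)$ with $f\in X$.
\end{itemize}
\end{proposition}

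\begin{proof}
We write the argument for the first family. The choices in Steps 1 and 2 are made for both families at once.

\emph{Step 1: the scale.} Put $W_0:=1$ and $W_j:=W(f_1,\dots,f_j)$. By \eqref{eq:growth} and Cauchy's estimates, $\abs{W_j(z)}\le C\rme^{k\sigma\abs{\Im z}}$. By Lemma~\ref{lem:wronskian} and (F1), we may assume that $t^{-1}\log\abs{W_j(tz)}$ converges in $L^1_{\mathrm{loc}}(\bbC)$ to a subharmonic function bounded above by $k\sigma\abs{\Im z}$. We apply (F3) to these limits and let $T/t\to\infty$ sufficiently slowly. This gives a scale $T=o(\tau)$ and real constants $b_j$ such that
\begin{equation}\label{eq:linear}
 T^{-1}\log\abs{W_j(Tz)}\to-2\pi b_j\Im z\qquad\text{in }L^1_{\mathrm{loc}}(\bbC_+).
\end{equation}
Let $E$ be the sum of the functions $\abs{W_j'/W_j-2\pi\rmi b_j}$ over all $j$ and both families. By (F2), $E(T\cdot)\to0$ in $L^{3/2}_{\mathrm{loc}}(\bbC_+)$. We set
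\begin{equation*}
 h_j:=W_j/W_{j-1},\qquad a_j:=b_j-b_{j-1},\qquad P(\xi):=\prod_{j=1}^k(\xi-a_j),
\end{equation*}
and note that $\abs{h_j'/h_j-2\pi\rmi a_j}\le E$.

\emph{Step 2: the point.} Choose compact rectangles $K_n$ that exhaust $\bbC_+$ so slowly that $e_n:=1_{K_n}E(T\cdot)\to0$ in $L^{3/2}(\bbC)$. Define
\begin{equation*}
 \Phi_q(\vartheta):=\sup_{R>0}\frac1R\int_0^Re_n(q+\varrho\rme^{\rmi\vartheta})\dd\varrho.
\end{equation*}
The Hardy--Littlewood maximal theorem, applied on each line of direction $\vartheta$, shows that $(q,\vartheta)\mapsto\Phi_q(\vartheta)$ tends to zero in $L^{3/2}(\bbC\times[0,2\pi])$. After passing to a subsequence, we can therefore fix $q\in\bbC_+$, independent of $n$, such that $\Phi:=\Phi_q\to0$ in $L^1([0,2\pi])$ and \eqref{eq:linear} holds pointwise at $z=q$. Put $p:=Tq$. For large $n$, we have $W_j(p)\ne0$ and
\begin{equation}\label{eq:rays}
 \int_{[p,p+z]}E(\zeta)\,\abs{\mathrm{d}\zeta}\le\Phi(\arg z)\abs z,\qquad p+z\in TK_n.
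\end{equation}
If the right-hand side is finite, the segment contains no zero of any $W_j$.

The dependence on $\arg z$ can be averaged out. Let $0<\lambda<1$ and $\alpha\ge0$, and suppose that an entire function $F$ satisfies $\log\abs{F(z)}\le A+\alpha\abs{\Im z}+(\lambda+\Phi(\arg z))\abs z$ on the disc $\abs{z-z_0}\le\lambda\abs{z_0}$. The mean of $\Phi(\arg z)$ over this disc is at most $\lambda^{-1}\norm\Phi_1$. Hence, the sub-mean value inequality gives
\begin{equation}\label{eq:average}
 \log\abs{F(z_0)}\le A+\alpha\abs{\Im z_0}+\big((\alpha+2)\lambda+2\lambda^{-1}\norm\Phi_1\big)\abs{z_0}.
\end{equation}

\emph{Step 3: the limiting equation.} By \eqref{eq:rays}, the function $F(z)=\rme^{-2\pi\rmi b_jz}W_j(p+z)/W_j(p)$ satisfies $\log\abs{F(z)}\le\Phi(\arg z)\abs z$ for $p+z\in TK_n$. By \eqref{eq:average}, $\abs F\le1+o(1)$ on compact sets. As $F(0)=1$, it follows that $F\to1$, and therefore that
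\begin{equation}\label{eq:coefficients}
 (h_j'/h_j)(p+z)\to2\pi\rmi a_j,
\end{equation}
locally uniformly in $z$.

Let $L_jf:=W(f_1,\dots,f_j,f)/W_j$, so that $L_0f=f$, $L_{j-1}f_j=h_j$ and $L_k=0$ on $X$. We have Frobenius' factorisation
\begin{equation}\label{eq:frobenius}
 L_j=(\partial-h_j'/h_j)L_{j-1},
\end{equation}
because both sides are monic operators of order $j$ that annihilate $f_1,\dots,f_j$. By \eqref{eq:coefficients}, the coefficients of $L_j$ at $p+z$ converge locally uniformly to those of $\prod_{i\le j}(\partial-2\pi\rmi a_i)$. This proves (b), except for the bound $\abs{a_j}\le B$. Together with Cauchy's estimates, it also shows that
\begin{equation}\label{eq:jet}
 J(f):=\max_{0\le j<k}\abs{L_jf(p)}\le C\max_{\abs\zeta\le1}\abs{f(p+\zeta)},\qquad f\in X.
\end{equation}
In particular, $\abs{h_j(p)}\le J(f_j)\le C\rme^{\sigma\Im p}$. Since $T^{-1}\log\abs{h_j(p)}\to-2\pi a_j\Im q$, we obtain $a_j\ge-B$.

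\emph{Step 4: growth in the upper half-plane.} Put $\alpha:=2\pi\max_j\abs{a_j}$. For $f\in X$ and $0<\lambda<1$, let $Z_j:=\lambda^{-j}L_jf$ and $Z:=(Z_0,\dots,Z_{k-1})$. By \eqref{eq:frobenius}, we have $Z_{j-1}'=(h_j'/h_j)Z_{j-1}+\lambda Z_j$, with $Z_k=0$. Along a ray of direction $\vartheta$, the logarithmic derivative of the Euclidean norm of $Z$ is thus at most $\alpha\abs{\sin\vartheta}+\lambda+E$. By \eqref{eq:rays},
\begin{equation*}
 \log\abs{f(p+z)}\le\log(C_\lambda J(f))+\alpha\abs{\Im z}+(\lambda+\Phi(\arg z))\abs z,\qquad p+z\in TK_n.
\end{equation*}
Let $K\subset\bbC_+$ be compact and let $\varepsilon>0$. If $\lambda$ is small and $n$ is large, this bound is available on each disc $\abs{z-z_0}\le\lambda\abs{z_0}$ with $p+z_0\in TK$. Hence, \eqref{eq:average} yields, for large $n$,
\begin{equation}\label{eq:local}
 \abs{f(p+z)}\le C_{K,\varepsilon}J(f)\rme^{\alpha\abs{\Im z}+\varepsilon\abs z},\qquad f\in X,\quad p+z\in TK.
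\end{equation}

\emph{Step 5: growth in the whole plane.} Consider any sequence $f=\sum_jc_jf_j$ that is \emph{normalised} by $\max_j\abs{c_j}=1$, and put $u_n(z):=T^{-1}\log\abs{f(Tz)}\le\sigma\abs{\Im z}+o(1)$. Independence at scale $t=o(T)$ provides points $z_n\to0$ with $u_n(z_n)\ge-o(1)$. By (F1) and (F2), a subsequence of $(u_n)$ converges to a subharmonic function $u\le\sigma\abs{\Im z}$ with $u(0)=0$. By \eqref{eq:jet}, we may also assume that $T^{-1}\log J(f)\to\ell\in[-\infty,\infty)$.

The function $U(y):=\sup_{x\in\bbR}u(x+\rmi y)$ is convex by the three lines theorem. As $U(0)=0$ and $U(y)\le\sigma\abs y$, it is finite and Lipschitz with constant $\sigma$. From \eqref{eq:local}, we get $u(z)\le\ell+\alpha\abs{\Im(z-q)}$ almost everywhere on $\bbC_+$, and hence everywhere on $\bbC_+$ by the sub-mean value inequality. Thus $U(\Im q)\le\ell$, and the Lipschitz bound gives
\begin{equation}\label{eq:global}
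 \ell\ge-\sigma\Im q,\qquad u(q+\zeta)\le\ell+\sigma\abs{\Im\zeta},\quad\zeta\in\bbC.
\end{equation}

Since $W_{j-1}(p)\ne0$, there is $f\in f_j+\operatorname{span}(f_1,\dots,f_{j-1})$ that vanishes to order at least $j-1$ at $p$. It satisfies $J(f)=\abs{h_j(p)}$, and normalising $f$ can only decrease $J(f)$. The first inequality in \eqref{eq:global} therefore gives $-2\pi a_j\Im q\ge-\sigma\Im q$, that is, $a_j\le B$. This completes the proof of (b) and shows that $\alpha\le\sigma$.

\emph{Step 6: proof of (a).} By \eqref{eq:jet}, it suffices to bound $\abs{f(p+z)}/(\rho(z)J(f))$ uniformly in $z$, in normalised $f$ and in large $n$. Suppose that this ratio tends to infinity along some sequence of pairs $(f,z)$. We apply Step 5 to this sequence and assume that $z/T\to\zeta\in\bbC\cup\{\infty\}$. If $\zeta=0$, we contradict \eqref{eq:local} with $\varepsilon=\eta$. If $\zeta\in\bbC\setminus\{0\}$, then (F2) gives $u(q+\zeta)\ge\ell+\sigma\abs{\Im\zeta}+\eta\abs\zeta$, which contradicts \eqref{eq:global}. If $\zeta=\infty$, then \eqref{eq:growth} and $\ell>-\infty$ bound the ratio by $\rme^{CT-\eta\abs z}\to0$, which is again a contradiction.
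\end{proof}

\section{The main result}

We first prove the estimate for general kernels and filters. All our results on phase retrieval are special cases of it.

\begin{theorem}\label{thm:kernel}
Let $\calM$ be a $k$-regular set of filters. There are $C>0$ and $\theta\in(0,1)$ such that every kernel $H$ of rank at most $k$ satisfies
\begin{equation*}
 \abs{H(x,y)}\le C\rme^{\abs{x-y}}\Big(\max_{m\in\calM}\norm{A_mH}_\infty\Big)^\theta\norm H_\infty^{1-\theta},\qquad x,y\in\bbR.
\end{equation*}
\end{theorem}

\begin{proof}
Suppose not. For every $n\ge2$, there is then a kernel $H$ with $\norm H_\infty=1$ that violates the estimate with $C=n$ and $\theta=1/n$. After a diagonal translation, it does so at a point $(0,y)$. Put $t:=\log n+\abs y-\log\abs{H(0,y)}$, so that $\norm{A_mH}_\infty\le\rme^{-nt}$, and put $\tau:=nt/(2\sigma+1)$. Applying \eqref{eq:growth} to $A_mH\in\PW_{2B}^\infty$, we find that
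\begin{equation}\label{eq:bad}
 t\to\infty,\qquad\frac\tau t\to\infty,\qquad\max_{\abs z,\abs w\le t}\abs{H(z,w)}\ge\rme^{-t},\qquad\max_{m\in\calM}\max_{\abs z\le\tau}\abs{A_mH(z)}\le\rme^{-\tau}.
\end{equation}
By expanding the functions $H(\cdot,w)$ in an Auerbach basis of their span, we can write $H(z,w)=\sum_jf_j(z)g_j(w)$ with at most $k$ terms and $\norm{f_j}_\infty,\norm{g_j}_\infty\le1$. Among all sequences of kernels with uniformly bounded factors that satisfy \eqref{eq:bad} for some $t$ and $\tau$, choose one with the least number $k'$ of terms. Clearly, $1\le k'\le k$.

We claim that both families of factors are independent at scale $t':=\sqrt{t\tau}$ for large $n$. By symmetry, it is enough to consider the first one. If the claim fails, then, after passing to a subsequence and renumbering, there is $h=\sum_jc_jf_j$ with $\abs{c_j}\le c_{k'}=1$ and $\abs h\le\rme^{-t'}$ on $\{\abs z\le t'\}$. Consider
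\begin{equation*}
 H'(z,w):=H(z,w)-h(z)g_{k'}(w)=\sum_{j<k'}f_j(z)\big(g_j(w)-c_jg_{k'}(w)\big).
\end{equation*}
The term removed is $O(\rme^{\sigma t-t'})$ for $\abs z,\abs w\le t$, so $\abs{H'}$ is at least $\rme^{-2t}$ somewhere in this set. Let $0<c\le1/2$ and $\abs z\le ct'$. Splitting the integral in Lemma~\ref{lem:measure} at $\abs u=t'/2$ gives
\begin{equation*}
 \abs{m(D)h(z)}\le C\rme^{-t'}+C\rme^{\sigma ct'-\eta t'/2},\qquad\text{while}\qquad\abs{\tilde m(D)g_{k'}(z)}\le C\rme^{\sigma ct'}.
\end{equation*}
If $c$ is small, it follows that $\abs{A_mH'(z)}\le\rme^{-ct'}$ for large $n$. Thus $H'$ satisfies \eqref{eq:bad} with $2t$ and $ct'$ in place of $t$ and $\tau$. This contradicts the minimality of $k'$ and proves the claim.

Now let $p=o(\tau)$ be given by Proposition~\ref{prop:point} for the scales $t'$ and $\tau$, and put $N:=\max_{\abs z,\abs w\le1}\abs{H(p+z,p+w)}$. Part (a), applied in each variable, gives
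\begin{equation}\label{eq:dominated}
 \abs{H(p+z,p+w)}\le CN\rho(z)\rho(w),\qquad z,w\in\bbC.
\end{equation}
Comparing this with \eqref{eq:bad}, we see that $N\ge\rme^{-C(\abs p+t)}=\rme^{-o(\tau)}$. By Montel's theorem, a subsequence of $H(p+z,p+w)/N$ converges locally uniformly to an entire function $G$, whose maximum modulus on the unit bidisc is one. By part (b), $P(D_z)G=Q(D_w)G=0$ for polynomials $P,Q$ as in Lemma~\ref{lem:algebra}. Finally, \eqref{eq:dominated} allows us to use dominated convergence in \eqref{eq:A}, so that
\begin{equation*}
 \abs{A_mG(z)}=\lim N^{-1}\abs{A_mH(p+z)}\le\lim\rme^{-\tau+o(\tau)}=0,\qquad z\in\bbC,\quad m\in\calM.
\end{equation*}
Lemma~\ref{lem:algebra} gives $G=0$, a contradiction.
\end{proof}

For two filters, regularity follows from a monotonicity condition.

\begin{theorem}[Main result]\label{thm:main}
Let $B>0$, $\omega_0<\omega_1$ and $\psi\in L^2(\bbR)$. Suppose that $\calF\psi$ is real-analytic and zero-free near $[-B,B]-\omega_j$ for $j=0,1$, and that
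\begin{equation}\label{eq:monotone}
 \frac{\mathrm{d}}{\mathrm{d}\xi}\bigg|\frac{\calF\psi(\xi-\omega_1)}{\calF\psi(\xi-\omega_0)}\bigg|\ne0,\qquad\xi\in[-B,B].
\end{equation}
Then $(\psi,\{\omega_0,\omega_1\})$ is $1$-stable. In particular, there are $C>0$ and $\theta\in(0,1)$ such that
\begin{equation*}
 \abs{f(x)\overline{f(y)}-g(x)\overline{g(y)}}\le C\rme^{\abs{x-y}}\delta^\theta\big(\norm f_\infty^2+\norm g_\infty^2\big)^{1-\theta}
\end{equation*}
for all $f,g\in\PW_B^2$ and $x,y\in\bbR$, where $\delta$ is the $\ell^2$-distance between $\abs{\calV_\psi f}^2$ and $\abs{\calV_\psi g}^2$ on $\tfrac1{4B}\bbZ\times\{\omega_0,\omega_1\}$.
\end{theorem}

\begin{proof}
Put $v:=\log\abs{m_{\omega_1}/m_{\omega_0}}$. By \eqref{eq:monotone}, $v'$ has a constant sign on $[-B,B]$. For $s\in\bbR$, the quotient
\begin{equation*}
 R_s:=\frac{m_{\omega_1}\overline{\operatorname{T}_sm_{\omega_1}}}{m_{\omega_0}\overline{\operatorname{T}_sm_{\omega_0}}}
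\end{equation*}
satisfies $(\log\abs{R_s})'(\xi)=v'(\xi)+v'(\xi-s)\ne0$ on $I_s$. Hence, $R_s$ is injective on $I_s$ and $R_s'$ has no zero there. This means that no non-zero functional of length at most two with nodes in $I_s$ annihilates both $1$ and $R_s$. Multiplying a functional by the zero-free denominator of $R_s$ preserves its nodes and its length. So $\{m_{\omega_0},m_{\omega_1}\}$ is $2$-regular, and the result follows from Theorem~\ref{thm:kernel} and \eqref{eq:sampling}.
\end{proof}

\begin{remark}
The hypotheses hold if $\calF\psi$ is analytic and zero-free with $(\log\abs{\calF\psi})''<0$ on $[-B-\omega_1,B-\omega_0]$. For the Gaussian and the hyperbolic secant, this is true for all $B$, $\omega_0$ and $\omega_1$. For rectangular, B-spline and Hann windows, it is true whenever this interval lies inside the main lobe, because $\calF\psi$ has exponential type and only real zeroes. The case $\psi=\phi$, $\delta=0$ is the theorem of \cite{W23}. Exchanging time and frequency gives the corresponding result for a compactly supported object and two probe positions.
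\end{remark}

Let us spell out what this says about the signals themselves. The passage from (b) to (c) below is the usual phase propagation argument (cf.~\cite{GL24}).

\begin{corollary}\label{cor:signals}
In the setting of Theorem~\ref{thm:main}, let $\norm f_\infty,\norm g_\infty\le1$ and let $I$ be a compact interval. With constants depending only on $\psi$, $B$, $\omega_0$ and $\omega_1$, the following holds.
\begin{itemize}
 \item[(a)] $\big|\abs{\calG f}^2-\abs{\calG g}^2\big|\le C\delta^\theta$ on all of $\bbR^2$.
 \item[(b)] $\min_{\abs c=1}\norm{g-cf}_{L^\infty(I)}\le C\rme^{\abs I/2}\delta^{\theta/2}$.
 \item[(c)] If $\abs I\ge2L$ and every subinterval of $I$ of length $L$ contains a point where $\abs f\ge\kappa>0$, then
 \begin{equation*}
  \min_{\abs c=1}\norm{g-cf}_{L^\infty(I)}\le C\frac{\rme^L}{\kappa L}\abs I\,\delta^{\theta/2}.
 \end{equation*}
\end{itemize}
\end{corollary}

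\begin{proof}
At $(x,\omega)$, the left-hand side of (a) is at most $\iint\abs{H_{f,g}(u,v)}\phi(u-x)\phi(v-x)\dd u\dd v\le C\delta^\theta$.

For (b), let $\varepsilon:=\max_{I\times I}\abs{H_{f,g}}\le C\rme^{\abs I}\delta^\theta$. By symmetry, we may assume that the maximum $M$ of $\max(\abs f,\abs g)$ on $I$ is positive and equals $\abs{f(y)}$. After multiplying $f$ by a phase factor, we have $g(y)\overline{f(y)}\ge0$, and so $\abs{f(y)-g(y)}\le\varepsilon/M$. The identity
\begin{equation*}
 (f(x)-g(x))\overline{f(y)}=H_{f,g}(x,y)-g(x)\overline{(f(y)-g(y))}
\end{equation*}
gives $\abs{f-g}\le2\varepsilon/M$ on $I$. As also $\abs{f-g}\le2M$, we obtain $\abs{f-g}^2\le4\varepsilon$.

For (c), cover $I$ by at most $\abs I/L$ subintervals of length $2L$ such that neighbours overlap in length at least $L$. The phase factors which (b) provides for two neighbours differ by at most $C\rme^L\delta^{\theta/2}/\kappa$. Adding these differences proves the claim.
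\end{proof}

Theorem~\ref{thm:kernel} applies just as well to mixtures and to more general windows.

\begin{theorem}\label{thm:mixed}
Let $B>0$ and $r\in\bbN$.
\begin{itemize}
 \item[(a)] If $\Omega$ has $2r$ elements, then $(\phi,\Omega)$ is $r$-stable. If $\Omega$ has $2r-1$ elements, then there are $f,g\in(\PW_B^2)^r$ with $H_{f,g}\neq0$ and $\abs{\calG f}=\abs{\calG g}$ on $\bbR\times\Omega$.
 \item[(b)] If $\psi\ne0$ and $\rme^{c\abs t}\psi(t)\in L^2(\bbR)$ for some $c>0$, then $(\psi,\Omega)$ is $r$-stable for some finite $\Omega$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $k=2r$. By Theorem~\ref{thm:kernel} and \eqref{eq:sampling}, stability follows once $\{m_\omega\}_{\omega\in\Omega}$ is $k$-regular.

(a) For the Gaussian, $m_\omega\overline{\operatorname{T}_sm_\omega}$ is a positive constant times $\phi(\xi)\phi(\xi-s)\rme^{4\pi\omega\xi}$. A non-trivial combination of $k$ distinct real exponentials has at most $k-1$ real zeroes, counted with multiplicity. So these exponentials solve every Hermite interpolation problem with $k$ conditions, which gives $k$-regularity.

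If $\Omega$ has $k-1$ elements, choose $a_1<\dots<a_k$ in $[-B/2,B/2]$ and real numbers $c_i$, not all zero, such that $\sum_ic_i\rme^{4\pi a_i\omega}=0$ on $\Omega$. By Descartes' rule of signs, the $c_i$ are non-zero and alternate in sign. Fix a non-zero $h\in\PW_{B/2}^2$ and define $v_i\in\PW_B^2$ by $\phi*v_i=\abs{c_i}^{1/2}\operatorname{M}_{a_i}h$. Since $m_\omega(\xi)=\rme^{-\pi\omega^2}\rme^{2\pi\omega\xi}\phi(\xi)$, we have
\begin{equation}\label{eq:gauss}
 \abs{\calG v(x,\omega)}=\rme^{-\pi\omega^2}\abs{(\phi*v)(x-\rmi\omega)},\qquad v\in\PW_B^2.
\end{equation}
Hence, $f=(v_1,v_3,\dots)$ and $g=(v_2,v_4,\dots)$ have the same spectrogram on $\bbR\times\Omega$. As the $v_i$ are linearly independent, $H_{f,g}\ne0$.

(b) Here, $\calF\psi$ is real-analytic on $\bbR$. Fix $s$ and nodes $a_1,\dots,a_k\in I_s$, with repetitions allowed. The functions $m_\omega\overline{\operatorname{T}_sm_\omega}$, $\omega\in\bbR$, are the translates of one non-zero integrable function. No non-zero functional of finite length annihilates all of them, because its Fourier transform has only isolated zeroes. Hence, finitely many $\omega$ suffice for the vectors of divided differences of these functions at $(a_1),(a_1,a_2),\dots,(a_1,\dots,a_k)$ to span $\bbC^k$. This condition is open in $(s,a_1,\dots,a_k)$, which ranges over a compact set. So one finite set $\Omega$ works for all parameters.
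\end{proof}

\section{Sharpness of the main result}\label{sec:sharp}

We first show that the form of the estimate cannot be improved and that monotonicity is needed. Part (a) approximates counterexamples of the type found in \cite{AW22} by bandlimited signals, and part (b) is the familiar instability from \cite{CCD,AG}.

\begin{proposition}\label{prop:sharp}
Let $B>0$, $r=1$ and $\Omega=\{\omega_0,\omega_1\}$ with $\omega_0<\omega_1$.
\begin{itemize}
 \item[(a)] For $\psi=\phi$, estimate \eqref{eq:stable} is false with $\theta=1$.
 \item[(b)] For $\psi=\phi$, it is false for every $\theta>0$ if $\rme^{\abs{x-y}}$ is replaced by $\rme^{o(\abs{x-y})}$.
 \item[(c)] If $m_{\omega_0},m_{\omega_1}$ are zero-free filters and $(\psi,\Omega)$ is $1$-stable, then $\abs{m_{\omega_1}/m_{\omega_0}}$ is strictly monotone on $[-B,B]$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Put $b:=\pi/(2(\omega_1-\omega_0))$. Choose $K\in\bbN$ and $0<\varepsilon\le B$ with $2\varepsilon\sum_{j=1}^K1/j=b$, and let
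\begin{equation*}
 P(z):=\sinc(\varepsilon z)\prod_{j=1}^K\frac{j-\varepsilon z}{j+\varepsilon z},\qquad P_n(z):=P(z/n)^n,\qquad Q_n(z):=P_n(-z).
\end{equation*}
Then $P_n,Q_n\in\PW_{B/2}^\infty$ are real on $\bbR$, and $P_n(z)\to\rme^{-bz}$. Moreover, $\abs{P_n(z)Q_n(z)}=\abs{\sinc(\varepsilon z/n)}^{2n}\le\rme^{\sigma\abs{\Im z}}$. Fix a non-zero $h\in\PW_{B/2}^2$ and define $f,g\in\PW_B^2$ by
\begin{equation*}
 (\phi*f)(\cdot-\rmi\omega_0)=h\cdot(P_n+\rmi Q_n),\qquad(\phi*g)(\cdot-\rmi\omega_0)=h\cdot(P_n-\rmi Q_n).
\end{equation*}
With $z=x-\rmi(\omega-\omega_0)$, equation \eqref{eq:gauss} shows that $\abs{\calG f(x,\omega)}^2-\abs{\calG g(x,\omega)}^2$ equals
\begin{equation*}
 4\rme^{-2\pi\omega^2}\abs{h(z)}^2\Im\big(P_n(z)\overline{Q_n(z)}\big)\to4\rme^{-2\pi\omega^2}\abs{h(z)}^2\sin\Big(\pi\frac{\omega-\omega_0}{\omega_1-\omega_0}\Big).
\end{equation*}
The limit vanishes in both bins, so $\delta\to0$ by dominated convergence. If \eqref{eq:stable} held with $\theta=1$, the limit would vanish everywhere, by the proof of Corollary~\ref{cor:signals}(a). It does not.

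(b) Let $u(x):=\sinc(2Bx/n)^n$ and $L:=2n/B$, and put $f:=u+\operatorname{T}_Lu$ and $g:=u-\operatorname{T}_Lu$. Then $H_{f,g}(0,L)=2$ and $\norm{H_{f,g}}_\infty\le4$. Since $\abs{u(x)}\le\pi^{-n}$ for $\abs x\ge L/4$, we have $\abs{\calG u(x,\omega)}\le C\rme^{-n}$ for $\abs x\ge L/2$. The spectrograms of $f$ and $g$ differ by at most $4\abs{\calG u(x,\omega)\calG u(x-L,\omega)}$. Hence, $\delta\le C\rme^{-n}\norm u_2\le C\rme^{-n/2}$, which is exponentially small in $L$.

(c) Otherwise, there are $a\ne a'$ in $(-B,B)$ and $c>0$ with $\abs{m_\omega(a)}=c\abs{m_\omega(a')}$ for both $\omega\in\Omega$. Let $h(x):=\sinc(\varepsilon x)$, $f:=\operatorname{M}_ah$ and $g:=c\operatorname{M}_{a'}h$. As $\varepsilon\to0$, we have $\norm{m_\omega(D)f-m_\omega(a)f}_2=O(\varepsilon^{1/2})$, and likewise for $g$, while all these functions stay bounded. So $\delta\to0$. However, $H_{f,g}(x,y)$ tends to the non-zero function $\rme^{2\pi\rmi a(x-y)}-c^2\rme^{2\pi\rmi a'(x-y)}$.
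\end{proof}

For two zero-free filters, Theorem~\ref{thm:main} and part (c) leave open only the case of a strictly monotone quotient with critical points.

Finally, analyticity cannot be replaced by smoothness. The next result applies in particular to windows arbitrarily close to the Gaussian in the Schwartz space $\calS(\bbR)$, and such windows still satisfy \eqref{eq:monotone}. Its proof uses periodic factors in the way of \cite{AW22,GL22}.

\begin{theorem}\label{thm:smooth}
Let $B>0$ and let $\Omega\subset\bbR$ be finite. The windows $\psi$ for which $(\psi,\Omega)$ is $1$-stable form a meagre subset of $\calS(\bbR)$.
\end{theorem}

\begin{proof}
Let $\calS_N$ be the set of $\psi\in\calS(\bbR)$ such that $\abs{H_{f,g}(1,0)}\le N\delta^{1/N}$ for all $f,g\in\PW_B^2$ bounded by one. Every $1$-stable window lies in some $\calS_N$. These sets are closed, because $\delta$ is continuous in $\psi$ for fixed $f$ and $g$. We show that they have empty interior.

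Fix $\psi$, and choose $0<c<B$ such that the intervals $[-c,c]-\omega$, $\omega\in\Omega$, are disjoint. By changing $\psi$, we can then change the functions $m_\omega$ on $[-c,c]$ independently of one another. Given $l\in\bbN$, it suffices to leave $\calS_N$ by smooth changes that are supported in $(-c,c)$ and arbitrarily small in $C^l$.

Let $d>2l$. Choose a real, even $R\in C_c^\infty(\bbR)$ such that $\gamma:=\calF^{-1}R$ is $1+O(x^d)$ at the origin and vanishes to order at least $d$ at all other integers. For example, $\gamma$ can be the product of $\sinc^d$, the Fourier transform of an even bump function and a suitable even polynomial. For $h>0$, put
\begin{equation*}
 SF(\xi):=\sum_{j\in\bbZ}F(jh)R(\xi/h-j).
\end{equation*}
By Poisson summation, $S$ reproduces polynomials of degree less than $d$. Taylor's formula thus gives
\begin{equation}\label{eq:quasi}
 \abs{(SF-F)^{(i)}(\xi)}\le Ch^{d-i}\sup_{\abs{\xi'-\xi}\le Ch}\abs{F^{(d)}(\xi')},\qquad i<d.
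\end{equation}

Let $\beta(\xi):=\chi(\xi)\exp(-\xi^2/\sqrt h)$, where $\chi\in C_c^\infty((-B,B))$ is non-negative and equals one near $[-c,c]$. Near $[-c,c]$, we have $\abs{(\beta^{\pm1})^{(i)}}\le C_ih^{-i/2}\beta^{\pm1}$, and $\beta$ changes by a bounded factor over distances $O(h)$. By \eqref{eq:quasi}, $S(m\beta)/\beta=m+O(h^{d/2-l})$ in $C^l([-c,c])$ for every smooth $m$. With $U:=S\beta$ and $U_\omega:=S(m_\omega\beta)$, it follows that $U_\omega/U\to m_\omega$ in $C^l([-c,c])$ as $h\to0$. Fix $\chi_0\in C_c^\infty((-c,c))$ equal to one near the origin, and change $\calF\psi$ by adding the functions
\begin{equation*}
 \xi\mapsto\overline{\big(\chi_0\cdot(U_\omega/U-m_\omega)\big)(\xi+\omega)},\qquad\omega\in\Omega.
\end{equation*}
These changes tend to zero in $C^l$. The new multipliers $m_\omega^h$ are uniformly bounded and satisfy $m_\omega^hU=U_\omega$ in a fixed neighbourhood of the origin. Outside this neighbourhood, $U$ and $U_\omega$ are $O(h^\infty)$, that is, smaller than every power of $h$. So $m_\omega^hU-U_\omega=O(h^\infty)$ uniformly. For small $h$, all these functions are supported in $[-B,B]$.

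We have
\begin{equation*}
 u(x):=\calF^{-1}U(x)=b(x)\gamma(hx),\qquad b(x):=h\sum_j\beta(jh)\rme^{2\pi\rmi jhx},
\end{equation*}
where $b$ has period $1/h$. In the same way, $u_\omega:=\calF^{-1}U_\omega=b_\omega\gamma(h\cdot)$ with $b_\omega$ of period $1/h$. As $\gamma$ is real, the two functions $u_\omega\pm\rmi\operatorname{T}_{1/h}u_\omega$ have the same modulus. Put $f:=u+\rmi\operatorname{T}_{1/h}u$ and $g:=u-\rmi\operatorname{T}_{1/h}u$. These signals lie in $\PW_B^2$ and are $O(h^{1/4})$, and for the new window we obtain $\delta=O(h^\infty)$. On the other hand, $f(0)=g(0)=b(0)$, so that
\begin{equation*}
 \abs{H_{f,g}(1,0)}=2\abs{b(0)b(1)\gamma(h-1)}.
\end{equation*}
Both $b(0)$ and $b(1)$ are asymptotic to $\sqrt\pi h^{1/4}$, and the entire function $\gamma$ has a zero of finite order at $-1$. Hence, $\abs{H_{f,g}(1,0)}\ge h^C$, and the new window lies outside $\calS_N$ for small $h$.
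\end{proof}

\begin{thebibliography}{99}

\bibitem{ADGY} R.~Alaifari, I.~Daubechies, P.~Grohs and R.~Yin, Stable phase retrieval in infinite dimensions, \emph{Found. Comput. Math.} 19 (2019), 869--900.

\bibitem{AG} R.~Alaifari and P.~Grohs, Phase retrieval in the general setting of continuous frames for Banach spaces, \emph{SIAM J. Math. Anal.} 49 (2017), 1895--1911.

\bibitem{AW21} R.~Alaifari and M.~Wellershoff, Uniqueness of STFT phase retrieval for bandlimited functions, \emph{Appl. Comput. Harmon. Anal.} 50 (2021), 34--48.

\bibitem{AW22} R.~Alaifari and M.~Wellershoff, Phase retrieval from sampled Gabor transform magnitudes: counterexamples, \emph{J. Fourier Anal. Appl.} 28 (2022), Article 9.

\bibitem{Phasebook} M.~Allain et al., Phasebook: a survey of selected open problems in phase retrieval, arXiv:2505.15351.

\bibitem{Bertolini} S.~Bertolini, J.~de Dios Pont, B.~Pineau, J.~P.~G.~Ramos and M.~A.~Taylor, $L^2$-stability for STFT phase retrieval, arXiv:2605.20527.

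\bibitem{BH} B.~G.~Bodmann and N.~Hammen, Stable phase retrieval with low-redundancy frames, \emph{Adv. Comput. Math.} 41 (2015), 317--331.

\bibitem{CCD} J.~Cahill, P.~G.~Casazza and I.~Daubechies, Phase retrieval in infinite-dimensional Hilbert spaces, \emph{Trans. Amer. Math. Soc. Ser. B} 3 (2016), 63--76.

\bibitem{CMW} T.~Cubitt, A.~Montanaro and A.~Winter, On the dimension of subspaces with bounded Schmidt rank, \emph{J. Math. Phys.} 49 (2008), 022107.

\bibitem{GL22} P.~Grohs and L.~Liehr, On foundational discretization barriers in STFT phase retrieval, \emph{J. Fourier Anal. Appl.} 28 (2022), Article 39.

\bibitem{GL23} P.~Grohs and L.~Liehr, Injectivity of Gabor phase retrieval from lattice measurements, \emph{Appl. Comput. Harmon. Anal.} 62 (2023), 173--193.

\bibitem{GL24} P.~Grohs and L.~Liehr, Stable Gabor phase retrieval in Gaussian shift-invariant spaces via biorthogonality, \emph{Constr. Approx.} 59 (2024), 61--111.

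\bibitem{GLS} P.~Grohs, L.~Liehr and I.~Shafkulovska, From completeness of discrete translates to phaseless sampling of the short-time Fourier transform, arXiv:2211.05687.

\bibitem{GR} P.~Grohs and M.~Rathmair, Stable Gabor phase retrieval and spectral clustering, \emph{Comm. Pure Appl. Math.} 72 (2019), 981--1043.

\bibitem{HMW} T.~Heinosaari, L.~Mazzarella and M.~M.~Wolf, Quantum tomography under prior information, \emph{Comm. Math. Phys.} 318 (2013), 355--374.

\bibitem{Hor2} L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators II}, Springer, 1983.

\bibitem{HorC} L.~H\"ormander, \emph{Notions of Convexity}, Birkh\"auser, 1994.

\bibitem{Levin} B.~Ya.~Levin, \emph{Distribution of Zeros of Entire Functions}, revised edition, American Mathematical Society, 1980.

\bibitem{TM} P.~Thibault and A.~Menzel, Reconstructing state mixtures from diffraction measurements, \emph{Nature} 494 (2013), 68--71.

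\bibitem{W23} M.~Wellershoff, Sampling at twice the Nyquist rate in two frequency bins guarantees uniqueness in Gabor phase retrieval, \emph{J. Fourier Anal. Appl.} 29 (2023), Article 7.

\end{thebibliography}

\end{document}
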